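# Distributed Scalar Quantization for Computing: Second-Order Analysis and Regularity of Optimal Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misra, Goyal and Varshney found the leading term of the mean-squared error of the best companding quantizers when $n$ separately quantized sources are used to compute a function. We find the next term for the optimum over all scalar quantizers, under fixed-rate, variable-rate and Slepian–Wolf constraints. The source density is assumed positive and $C^1$. The function is assumed Lipschitz, piecewise $C^2$ and equivalence-free, with nonvanishing sensitivity profiles and with creases transverse to the coordinate hyperplanes. We first show that, at high resolution, optimal fixed-rate and Lagrangian-optimal entropy-coded quantizers have interval cells. With $\varepsilon=e^{-R/n}$, a crease in the function then lowers the distortion by a term of order $\varepsilon^3$. Its coefficient is determined under a flatness condition on resonant parts of the crease and a non-lattice condition on the rates. For $C^4$ densities and functions we determine the term of order $\varepsilon^4$. Under an entropy constraint this requires that some marginal density not be proportional to its sensitivity profile, and the coefficient oscillates with the rate.

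## I. Introduction

Suppose that $n\ge2$ sensors each quantize one coordinate of a random vector $X\in[0,1]^n$, and that a decoder estimates $g(X)$ from their outputs. This is the distributed functional scalar quantization problem of Misra, Goyal and Varshney [1]. Their main theorem states that the best companding quantizers of total rate $R$ nats have mean-squared error asymptotic to

$$D^{\rm HR}(R)=\frac n{12}\,\kappa^2\varepsilon^2,\qquad \varepsilon=e^{-R/n}.\tag{1}$$

The constant $\kappa$ is explicit for each of three ways of measuring rate.

At this order the design separates into $n$ one-sensor problems. The theorem does not give the error in (1), describe an exactly optimal quantizer, or say whether the sensors can gain by coordinating their thresholds. We address these three questions.

### A. Summary of Main Contributions

The competing quantizers may have arbitrary measurable cells, and the sources may be dependent. All results use assumptions SO1–SO3 of Section II.

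1. **Regularity.** At sufficiently high finite resolution, every optimal fixed-rate quantizer has interval cells. So does every Lagrangian-optimal variable-rate or Slepian–Wolf quantizer (Theorem 3).
2. **Functions with creases.** The optimal distortion is $D^{\rm HR}+O(\varepsilon^3)$. Under the flatness and non-lattice conditions of Section IV, it is $D^{\rm HR}-B\varepsilon^3+o(\varepsilon^3)$ (Theorem 6). The constant $B$ is positive whenever $\nabla g$ jumps. It is an explicit surface integral in the absence of resonance, and otherwise involves a maximization over the alignment of thresholds.
3. **Smooth functions.** For $C^4$ data we find the term of order $\varepsilon^4$ (Theorem 7). In the fixed-rate case it is a constant correction to the best integer allocation. In the entropy-coded cases, under a nonconstancy condition, it contains a quasi-periodic term.

In items 2 and 3, the companders of [1] can be strictly suboptimal at second order.

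Our assumptions are stronger than those of [1]. In particular, they exclude the maximum and the median, whose sensitivity profiles vanish at an endpoint. Example 3 shows that the $O(\varepsilon^3)$ estimate is false for the maximum.

### B. Related Work

The theory of [1] was extended to simpler decoders and unbounded sources in [2], and to communicating encoders in [3]. Quantization for matrix products is studied in [4]. These are leading-order analyses in the tradition surveyed in [5].

For one source under squared error, György and Linder established regularity of optimal entropy-constrained quantizers [6]. They also solved the uniform case exactly, where the integrality of the number of cells is visible in the distortion-rate function [7]. In networks, interval cells can be suboptimal [8]. The regularity result in [1] rules out a fixed non-monotone compander, but not cells that vary with the resolution. Second-order expansions are also known in the related problem of polygonal approximation of convex curves [9].

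We borrow the equivalence-free condition from [1] and the entropy-constrained nearest-neighbor condition from [10]. Bounding cell sizes by moving one codeword is a standard device; see Gruber [11]. We also use Weyl's equidistribution argument and the almost periodicity of linear flows on a torus.

### C. Structure of Paper

Section II states the problem and recalls the first-order design. Section III treats regularity. Sections IV and V give the expansions, and Section VI gives examples. Longer proofs are in the appendices.

## II. Multivariate Functional Quantization

### A. Definitions

A *distributed quantizer* $q$ consists of Borel maps $q_j:[0,1]\to\mathbb N$, $j=1,\dots,n$. Its distortion is
$$d(q)=\mathbf E[\operatorname{var}(g(X)\mid q(X))].$$
If $q_j$ has $K_j$ cells, the rate $r(q)$ is

- $\sum_j\ln K_j$ in the fixed-rate case;
- $\sum_jH(q_j(X_j))$ in the variable-rate case;
- $H(q(X))$ in the Slepian–Wolf case.

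The last two are the *entropy-coded* cases. In each case let
$$D(R)=\inf\{d(q):r(q)\le R\}.$$

We write $f$ for the joint density and $f_j$ for its marginals. Subscripts on $g$ denote partial derivatives. The sensitivity profiles and weighted densities are
$$\gamma_j(x)=\mathbf E[g_j(X)^2\mid X_j=x]^{1/2},\qquad w_j=f_j\gamma_j^2 .$$
When $j$ is fixed, $g(s,\cdot)$ is the section of $g$ at $x_j=s$. "Area" and $dS$ refer to $(n-1)$-dimensional Hausdorff measure. The positive constants $c,C$ may change from line to line but do not depend on the resolution.

### B. Problem Statement

We seek the behavior of $D(R)-D^{\rm HR}(R)$ under the following standing assumptions.

**SO1.** The density $f$ is $C^1$ and positive on $[0,1]^n$.

**SO2.** The function $g$ is Lipschitz. It is $C^2$, with bounded second derivatives, outside a set $Z$ that is a finite union of compact subsets of $C^1$ hypersurfaces. After removal of a closed set of zero area, $Z$ is a $C^1$ hypersurface $\Sigma\subset(0,1)^n$ whose unit normal $\nu$ is nowhere parallel to a coordinate axis. We call $\Sigma$ the *crease*. It may be empty.

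**SO3.** Each $\gamma_j$ is positive on $[0,1]$. Moreover, $g$ is *equivalence-free*: in each variable, $g(s,\cdot)\ne g(s',\cdot)$ whenever $s\ne s'$.

**Lemma 1.** For each $j$, the curve $s\mapsto g(s,\cdot)$ is $C^1$ in $L^2([0,1]^{n-1})$, and
$$\|g(s,\cdot)-g(s',\cdot)\|_2\ge c|s-s'|.$$
The function $w_j$ is continuous and of bounded variation.

*Proof:* Each hyperplane $x_j=s$ meets $Z$ in zero area. Dominated convergence therefore gives continuity of $s\mapsto g_j(s,\cdot)$ in $L^2$, and of $w_j$. By SO3 the curve is injective with nonzero derivative, so compactness gives the lower bound.

On a line parallel to the $j$th axis, the variation of $fg_j^2$ is at most $C(1+N)$, where $N$ counts intersections with $Z$. The area formula shows that $N$ is integrable over such lines. ∎

### C. The First-Order Design

The optimal companders of [1] have cell length approximately $\varepsilon\ell_j(x)$ near $x$. For fixed rate, with $A_j=(\int w_j^{1/3})^3$,
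$$\kappa=\prod_jA_j^{1/(2n)},\qquad \ell_j=\kappa A_j^{-1/6}w_j^{-1/3}.$$
For entropy coding,
$$n\ln\kappa=h_*+\sum_j\mathbf E[\ln\gamma_j(X_j)],\qquad \ell_j=\kappa/\gamma_j .$$
Here $h_*$ is $\sum_jh(X_j)$ for variable rate and $h(X)$ for Slepian–Wolf coding.

In all cases put
$$\xi_j(x)=\int_0^x\frac{ds}{\ell_j(s)},\qquad \alpha_j=\xi_j(1),\qquad \rho_j=\frac{w_j\ell_j^2}{\kappa^2}.$$
Each $\rho_j$ is a probability density. For entropy coding, $\rho_j=f_j$. For fixed rate, $\rho_j=1/(\alpha_j\ell_j)$ and $\prod_j\alpha_j=1$.

### D. Connecting Resolution to Rate

A family of quantizers indexed by $R$ is *quasi-uniform* if all its scalar cells are intervals with lengths in $[c\varepsilon,C\varepsilon]$. Let $\Delta_j(x)$ be the length of the cell containing $x$, and define
$$u_j=\ln\frac{\Delta_j}{\varepsilon\ell_j},\qquad t=r(q)-R,\qquad d^{\rm HR}(q)=\frac1{12}\sum_j\int w_j\Delta_j^2 .$$

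**Lemma 2.** For a quasi-uniform family, $\zeta=t+\sum_j\int\rho_ju_j$ satisfies $0\le\zeta\le C(\varepsilon^2+\sum_j\|u_j\|_2^2)$, and
$$\frac{d^{\rm HR}(q)}{D^{\rm HR}(R)}=1+\frac2n(\zeta-t)+\frac1n\sum_j\int\rho_j\,(e^{2u_j}-1-2u_j).\tag{2}$$
The last sum is comparable to $\sum_j\|u_j\|_2^2$.

*Proof:* The left side of (2) is $n^{-1}\sum_j\int\rho_je^{2u_j}$, and the $u_j$ are bounded. This gives (2) and the last assertion.

For fixed rate, $K_j=\int dx/\Delta_j$ gives $t=\sum_j\ln\int\rho_je^{-u_j}$. The bounds on $\zeta$ follow from Jensen's inequality and $\ln y\le y-1$.

For Slepian–Wolf coding, let $\bar f$ be the average of $f$ on each product cell. Then
$$r(q)=-\mathbf E\ln\bar f(X)-\sum_j\mathbf E\ln\Delta_j(X_j).$$
Hence $\zeta=\int f\ln(f/\bar f)$, which lies in $[0,C\varepsilon^2]$. For variable rate, $\zeta$ is the sum of the corresponding marginal divergences. ∎

## III. Regularity of Optimal Quantizers

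**Theorem 3.** Under SO1–SO3 there are positive constants $K_0,\mu_0,c,C$ with the following properties.

(a) If every $K_j\ge K_0$, then $d$ has a minimizer among quantizers with at most $K_j$ cells at sensor $j$. For every minimizer, the cells of $q_j$ are, up to null sets, intervals with lengths in $[c/K_j,C/K_j]$.

(b) Let $r$ be either entropy-coded rate, let $0<\mu\le\mu_0$, and let $\Pi$ be a $C^1$ function with $\frac12\le\Pi'\le2$. Then $d(q)+\mu\Pi(r(q))$ has a minimizer. The cells of every minimizer are, up to null sets, intervals with lengths in $[c\sqrt\mu,C\sqrt\mu]$.

*Proof:* See Appendix A. ∎

The choice $\Pi(r)=r$ gives the usual Lagrangian, which sees only the convex envelope of $D$. A nonlinear penalty lets us study $D$ itself.

**Corollary 4.** For each rate measure there is a quasi-uniform family such that, for large $R$,
$$D(R)\ge d(q)+D^{\rm HR}(R)\Big(\frac{2t+|t|}{n}-\varepsilon^3\Big).\tag{3}$$

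*Proof:* For fixed rate take an optimal $q$, so that $t\le0$. Its distortion is $O(\varepsilon^2)$ by comparison with uniform quantizers. It is also at least $c/K_j^2$ for each $j$, by (11) in Appendix A. Together with $\prod_j K_j\le\varepsilon^{-n}$, this gives $K_j\asymp1/\varepsilon$, and Theorem 3(a) applies.

For entropy coding apply Theorem 3(b) with
$$\mu=\frac2nD^{\rm HR}(R),\qquad \Pi(R+t)=t+\tfrac12\big(\sqrt{t^2+\varepsilon^6}-\varepsilon^3\big).$$
The penalty is nonpositive at rates at most $R$, so the penalized minimum is at most $D(R)$. ∎

## IV. Functions with Creases

### A. The Distortion-Resolution Function

At $x\in\Sigma$ the gradient has one-sided limits. Let $\nabla g^+$ be the limit on the side to which $\nu$ points. Continuity of $g$ gives $\nabla g^+-\nabla g^-=\sigma\nu$ for a scalar $\sigma$. Put
$$a_j=\nu_j\ell_j(x_j),\qquad b_j=\tfrac12(g_j^++g_j^-)\,\ell_j(x_j).$$
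On a nearby cell rescaled to the unit cube, $g$ is modeled by
$$G_\tau(y)=b\cdot y+\tfrac\sigma2|a\cdot y-\tau|.$$
With $U$ uniform on that cube, the error of the first-order approximation is
$$\psi_x(\tau)=\tfrac1{12}\mathbf E|\nabla G_\tau(U)|^2-\operatorname{var}G_\tau(U).$$
This function is continuous, and it vanishes when the plane $a\cdot y=\tau$ misses the cube. Appendix B shows that
$$\int\psi_x(\tau)\,d\tau=\frac{\sigma^2}{12}\,\mathbf E|a\cdot(U-U')|^3,\tag{4}$$
where $U'$ is an independent copy of $U$.

**Definition 1.** A point $x\in\Sigma$ is *resonant* if $a=\beta k$ for some $\beta>0$ and some primitive integer vector $k$. For $\phi\in(\mathbb R/\mathbb Z)^n$, let
$$\Phi(x,\phi)=\begin{cases}\beta\sum_{m\in\mathbb Z}\psi_x\big(\beta(k\cdot\phi+m)\big),&x\text{ resonant},\\[2pt] \int\psi_x(\tau)\,d\tau,&\text{otherwise}.\end{cases}$$
For Borel *phase functions* $\phi_j:[0,1]\to\mathbb R/\mathbb Z$, let
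$$\mathcal B(\phi)=\int_\Sigma f(x)\,\Phi\big(x,\phi_1(x_1),\dots,\phi_n(x_n)\big)\,dS,\qquad B=\sup_\phi\mathcal B(\phi).$$

The function $\Phi$ is bounded, and it is continuous in $\phi$. Averaging over constant phases gives
$$B\ \ge\ \frac1{12}\int_\Sigma f\,|\nabla g^+-\nabla g^-|^2\;\mathbf E\Big|\sum_j\nu_j\ell_j(x_j)(U_j-U_j')\Big|^3dS.\tag{5}$$
Equality holds if the resonant set has zero area.

**Theorem 5.** Under SO1–SO3, every quasi-uniform family satisfies $d(q)=d^{\rm HR}(q)+O(\varepsilon^3)$. If also $\|u_j\|_2\to0$ for all $j$, then
$$d(q)=d^{\rm HR}(q)-\mathcal B(\phi)\,\varepsilon^3+o(\varepsilon^3),$$
where $\phi_j(x)\in[0,1)$ is the relative position of $x$ in its cell.

*Proof:* See Appendix B. ∎

### B. The Distortion-Rate Functions

Write $\xi(x)=(\xi_1(x_1),\dots,\xi_n(x_n))$. Attaining $B$ uses one more assumption.

**SO4.** Up to zero area, the resonant set is a countable union of sets on each of which $k$ and $k\cdot\xi(x)$ are constant.

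Thus the resonant parts of the crease are flat in companded coordinates. The assumption is vacuous when the resonant set has zero area. It also holds when $\Sigma$ and the $\ell_j$ are piecewise analytic, because resonant points with vector $k$ are critical points of $k\cdot\xi$ on $\Sigma$.

Call the problem *non-lattice* if some ratio $\alpha_i/\alpha_j$ is irrational or, for entropy coding, if some $f_j/\gamma_j$ is nonconstant. Equivalently, the values of the functions $\rho_j\ell_j$ generate a dense subgroup of $\mathbb R$.

**Theorem 6.** Under SO1–SO3, for each of the three rate measures,
$$D(R)=D^{\rm HR}(R)+O(\varepsilon^3).$$
If SO4 also holds, then
$$\limsup_{R\to\infty}\varepsilon^{-3}\big(D^{\rm HR}(R)-D(R)\big)=B.$$
If in addition the problem is non-lattice, then
$$D(R)=\frac n{12}\kappa^2\varepsilon^2-B\varepsilon^3+o(\varepsilon^3).\tag{6}$$
For fixed rate under SO1–SO4, (6) also holds along rates at which all $\alpha_j/\varepsilon$ are integers.

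*Proof:* See Appendix C. ∎

## V. Smooth Functions

Suppose now that $f$ and $g$ are $C^4$, so that $B=0$. Change variables to $\xi(x)\in\prod_j[0,\alpha_j]$. **In this section and Appendix D, $f$, $f_j$ and $g$ are the density, marginals and function in these coordinates.** The problem and the constants $\kappa,A_j,\alpha_j$ are unchanged. Lemma 2 holds there with $\ell_j\equiv1$.

Define
$$c_{ij}=f\Big(g_ig_j\,\partial_i\partial_j\ln f-\tfrac12g_{ij}^2\Big)\qquad(i\ne j),$$
$$c_{jj}=\Big(\tfrac25\partial_j^2f-\frac{(\partial_jf)^2}{f}\Big)g_j^2-\tfrac65(\partial_jf)g_jg_{jj}-\tfrac25f\,(2g_{jj}^2+g_jg_{jjj}),$$
and
$$Q=\frac1{144}\sum_{i,j}\int c_{ij}.$$
Let $I$ be the Fisher information, namely $\sum_j\int(f_j')^2/f_j$ for variable rate and $\int|\nabla f|^2/f$ for Slepian–Wolf coding. Finally, put
$$M=\operatorname{diag}\Big(\int_0^{\alpha_j}\frac{dx}{f_j(x)}\Big)-\frac1n\alpha\alpha^{\mathsf T}.$$

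**Theorem 7.** Assume SO1–SO3, with the original density and function of class $C^4$.

(a) For fixed rate,
$$D(R)=\min_{K\in\mathbb N^n:\ \prod_jK_j\le e^R}\ \sum_j\frac{A_j}{12K_j^2}\;+\;Q\varepsilon^4+o(\varepsilon^4).\tag{7}$$

(b) For entropy coding, suppose some transformed marginal $f_j$ is nonconstant. (In the original coordinates, some $f_j/\gamma_j$ is nonconstant.) Then $M$ is positive definite and
$$D(R)=\frac n{12}\kappa^2\varepsilon^2+\Big[Q+\frac{\kappa^2I}{144}+\frac{\kappa^2}{6}\,P(\alpha/\varepsilon)\Big]\varepsilon^4+o(\varepsilon^4),\tag{8}$$
where
$$P(z)=\min_{K\in\mathbb Z^n}(z-K)^{\mathsf T}M^{-1}(z-K).$$

*Proof:* See Appendix D. ∎

Two remarks follow.

1. The terms $c_{ij}$ with $i\ne j$ describe the interaction of two quantizers. Mixed curvature of $g$ lowers the distortion, while dependence between sources can contribute with either sign.
2. The companders of [1] attain (7), but miss (8) at most rates. For them each $u_j$ is constant. By (2) and (17) below, rate at most $R$ and distortion at most $D^{\rm HR}+C\varepsilon^4$ force $K=\alpha/\varepsilon+O(1)$ and $t=O(\varepsilon^2)$. A unit interval of rates contains $O(1/\varepsilon)$ such vectors $K$, and together they serve a set of rates of measure $O(\varepsilon)$.

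## VI. Examples

In each example the sources are independent and uniform, and the rate is fixed at $R=n\ln K$.

**Example 1 (Shifted distance).** Let $g(x)=|x_1-x_2-\frac12|$. Then $\gamma_j=\ell_j=1$, and the whole crease is resonant.

If the crease cuts a triangle with legs $s$ from a unit cell, direct integration gives
$$\psi=\frac{s^6}9+\frac23s^3(1-s).$$
A phase difference $s$ produces two such cells, with legs $s$ and $1-s$. With $p=s(1-s)$, their sum is
$$\frac19-\frac{p^2}3-\frac{2p^3}9.\tag{9}$$
This is largest when the crease passes through cell corners. The crease projects onto an interval of length $\frac12$, so
$$D(2\ln K)=\frac1{6K^2}-\frac1{18K^3}+o(K^{-3}).$$
The optimal compander of [1] is uniform. For odd $K$ it has $s=\frac12$, and it achieves the coefficient $25/576$ instead of $1/18=32/576$. □

**Example 2 (Range).** For $n=3$ let
$$g(x)=\max_jx_j-\min_jx_j=\tfrac12\sum_{i<j}|x_i-x_j|.$$
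Then $w_j=w=x^2+(1-x)^2$ and $\ell_j^3=A/w$, where $A=(\int w^{1/3})^3$.

On the plane $x_i=x_j$ we have $b_i=b_j$. The reflection $(y_i,y_j)\mapsto(1-y_j,1-y_i)$ shows that the affine part of $G_\tau$ does not affect $\psi$. By (9), equal phases are optimal on all three planes at once, and each plane contributes $\frac1{36}\int\ell_j^3$. Since $\int dx/w=\pi/2$,
$$D(3\ln K)=\frac A{4K^2}\Big(1-\frac{\pi}{6K}+o(K^{-1})\Big).\tag{10}$$
□

**Example 3 (Vanishing sensitivity).** Let $g=\max(x_1,x_2)$, for which $\gamma_j(0)=0$. The companders of [1] have thresholds $(i/K)^{3/4}$. With cell midpoints $m_i$ and lengths $L_i$, their exact distortion is
$$\sum_i\Big(\frac{m_iL_i^3}6-\frac{L_i^4}{36}\Big)=\frac9{128K^2}\Big(1-\frac{\ln K}{8K}+O(K^{-1})\Big).$$
Here we used $m_iL_i^3=(3/4)^3K^{-3}(1+O(i^{-2}))$ and $L_i^4=(3/4)^4K^{-3}(i^{-1}+O(i^{-2}))$. Thus $D^{\rm HR}-D$ is not $O(\varepsilon^3)$, and positivity of $\gamma_j$ cannot be dropped from Theorem 6. □

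## VII. Summary

Under SO1–SO3, the search for optimal high-resolution quantizers reduces to interval partitions, even for dependent sources and joint entropy coding. This reduction gives the second-order terms (6)–(8) under their stated conditions. Creases contribute at relative order $e^{-R/n}$, where the alignment of thresholds matters. Curvature and dependence contribute at relative order $e^{-2R/n}$.

We have not determined the second term for vanishing sensitivity profiles, or its full dependence on $R$ in the lattice cases excluded above.

## Appendix A: Proof of Theorem 3

### 1) Existence

Allow randomized encoders. Each sensor emits label $i$ with a probability $p_i(x)$, using its own independent randomness. Rates are computed from the labels as before.

In a minimizing sequence, order each sensor's labels by decreasing probability and pass to weak-* limits of the $p_i$. No mass escapes: for fixed rate the label sets are finite, and for entropy coding the labels beyond the $N$th have total probability at most $r(q)/\ln N$. The integrals of $f$ and $fg$ against products of the sensors' label probabilities converge. Hence $d$ converges. Entropy is lower semicontinuous, so a randomized minimizer exists.

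It suffices to prove that every randomized minimizer has the stated deterministic form. Comparison with a fixed fine quantizer shows that its distortion tends to zero as $\min_jK_j\to\infty$ or $\mu\to0$.

### 2) Reduction to one encoder

Apply the encoders to a uniform vector $Y$, and let $Y'$ be a conditionally independent copy given the labels. Revealing all coordinates except the $j$th, and using SO1 and Lemma 1, gives
$$d(q)\ge c\,\mathbf E\|g(Y_j,\cdot)-g(Y_j',\cdot)\|_2^2\ge c\,\mathbf E|Y_j-Y_j'|^2.\tag{11}$$
A density bounded by $1/L$ has variance at least $L^2/12$. Thus (11) is at least $c/K_j^2$ when there are $K_j$ labels.

Fix $j$, and let $\omega$ be the labels of the other sensors. Under the uniform source, let $\pi$ be the law of $\omega$ and let $\langle\cdot\rangle_\omega$ be conditional expectation over the other coordinates. Put
$$F(x,\omega)=\langle f(x,\cdot)\rangle_\omega,\qquad G(x,\omega)=\frac{\langle (fg)(x,\cdot)\rangle_\omega}{F(x,\omega)},$$
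$$e(x,z)=\sum_\omega\pi(\omega)F(x,\omega)\big(G(x,\omega)-z(\omega)\big)^2 .$$
Up to a term independent of encoder $j$, the distortion is $\sum_ie_i$, where
$$e_i=\int p_i(x)\,e(x,z_i)\,dx,\qquad z_i=\frac{\int p_iFG\,dx}{\int p_iF\,dx}.$$
Any other codewords $z_i$ give an upper bound.

Norms below are in $L^2(\pi)$. The function $F$ is bounded above and away from zero, and $F,G$ are uniformly Lipschitz in $x$. Moreover,
$$G'=\frac{\langle fg_j\rangle_\omega+\langle(g-G)\partial_jf\rangle_\omega}{F}.$$
By Lemma 1, $G'$ is norm-continuous in $x$, with a modulus independent of the encoders.

By (11), $\langle v\rangle_\omega\to v$ in mean square as $d\to0$ for every Lipschitz $v$. By density, this convergence is uniform on compact subsets of $L^2$. Hence $G'(x,\omega)\to g_j(x,\cdot)$ in mean square, uniformly in $x$. For small $d$, Lemma 1 now gives
$$\|G(x)-G(x')\|\asymp|x-x'|,\qquad e(x,z)\asymp\|G(x)-z\|^2 .\tag{12}$$

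Discard unused labels. Let $L_i=\int p_i$, and let $m_i,v_i$ be the mean and variance of the density $p_i/L_i$. Then $e_i\asymp L_iv_i$ and $v_i\ge L_i^2/12$.

Set $\Delta=1/K_j$ in case (a) and $\Delta=\sqrt\mu$ in case (b). We will prove:

- (i) $\|G(x)-z_i\|\le C\Delta$ almost everywhere on $\{p_i>0\}$;
- (ii) $L_i\ge c\Delta$;
- (iii) $\delta_{ik}:=\|z_i-z_k\|\ge c\Delta$ for $i\ne k$.

By (12), property (i) bounds the diameter of each label's support by $C\Delta$. It also shows that relabeling all or part of $i$ as $k$ increases distortion by at most
$$CL_i\,\delta_{ik}(\Delta+\delta_{ik}).\tag{13}$$

### 3) Fixed rate

We have $\sum_ie_i\asymp\Delta^2$, where the upper bound comes from a uniform quantizer. Almost everywhere on $\{p_i>0\}$, label $i$ minimizes $J_i(x):=e(x,z_i)$.

Let $\varrho=\max_x\min_i\|G(x)-z_i\|$, attained at $x^*$. Then $\varrho\ge c\Delta$. Assigning an interval of length $c\varrho$ at $x^*$ to the new codeword $G(x^*)$ saves at least $c\varrho^3$. Thus all labels are used, and any way of freeing one must cost at least this much outside that interval.

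By Markov's inequality, at least half the labels have $L_i\le4\Delta$ and $e_i\le C\Delta^3$. Two of these satisfy $|m_i-m_k|\le4\Delta$. Merging them at $G(m_i)$ costs at most $C\Delta^3$. Hence $\varrho\le C\Delta$, which proves (i).

Now (13) must be at least $c\Delta^3$ for every $i\ne k$. Since $L_i\le C\Delta$, this proves (iii). Every support lies within $C\Delta$ of another, and for that pair $\delta_{ik}\le C\Delta$. This proves (ii).

### 4) Entropy coding

Up to a term independent of encoder $j$, the rate is $\sum_i\int p_il_i$, where
$$l_i(x)=-\sum_\omega\pi(\omega)F(x,\omega)\ln\mathbf P(i\mid\omega).$$
Here $\mathbf P$ refers to the true source. For variable rate, replace $\mathbf P(i\mid\omega)$ by $\mathbf P(i)$. Any other probability assignment gives an upper bound on the rate. Both probabilities are comparable to $L_i$, so
$$l_i=f_j\ln(1/L_i)+O(1).$$
Minimality implies that every change of encoder satisfies
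$$\delta d+\Delta^2\max\{\tfrac12\delta r,\,2\delta r\}\ge0.\tag{14}$$

First split label $i$ along a grid of mesh $\Delta$. Then
$$\delta d\le L_i(C\Delta^2-cv_i),\qquad \delta r\le CL_i\ln(2+v_i/\Delta^2).$$
The second bound holds because an integer variable of variance $V$ has entropy at most $\frac12\ln(2\pi e(V+\frac1{12}))$. By (14), $v_i\le C\Delta^2$. Hence $L_i\le C_1\Delta$ for a constant $C_1$.

Next let $W$ be any interval of length $\Delta$. Give it a new label, with codeword $G(x)$ for some $x\in W$ and assigned probability $\Delta$. Multiply the old assigned probabilities by $1-\Delta$. Then
$$\delta d\le C\Delta^3-\sum_i\int_Wp_i\,e(x,z_i),\qquad \delta r\le C\Delta-\sum_i\int_Wp_if_j\ln\frac{C_1\Delta}{L_i}.$$
Both sums are nonnegative, so (14) bounds them by $C\Delta^3$ and $C\Delta$, respectively. Consequently some label $k$ has $L_k\ge c\Delta$ and $e(x,z_k)\le C\Delta^2$ at a point of $W$. By (12), the latter bound holds throughout $W$.

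Almost everywhere on $\{p_i>0\}$, label $i$ minimizes
$$J_i(x):=e(x,z_i)+\mu\Pi'(r(q))\,l_i(x).$$
Otherwise, moving a small fraction of its mass to a better label would lower the objective to first order. Comparing with the label $k$ just found gives
$$e(x,z_i)+c\Delta^2\ln(C_1\Delta/L_i)\le C\Delta^2 .$$
This proves (i) and (ii).

All label probabilities, conditional or not, are now comparable to $\Delta$. Merging two labels therefore saves rate at least $c\Delta$. Equations (13) and (14) give (iii).

### 5) The cells are intervals

By (i) and the uniform continuity of $G'$, we have $z_i=G(m_i)+o(\Delta)$ in norm. Suppose the convex hulls of the supports of $i$ and $k$ intersect. For $x$ in their union,
$$z_k-z_i=(m_k-m_i)G'(x)+o(\Delta).$$
Property (iii) then gives $|m_k-m_i|\ge c\Delta$. In the entropy-coded cases, $(l_i-l_k)'=O(1)$ because $L_i\asymp L_k$. In all cases, therefore,
$$(J_i-J_k)'(x)=2(m_k-m_i)\sum_\omega\pi(\omega)F(x,\omega)G'(x,\omega)^2+o(\Delta).$$
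By (12), $J_i-J_k$ is strictly monotone on the union of the hulls. It is nonpositive on one support and nonnegative on the other, so the hulls have disjoint interiors.

Each $p_i$ is thus the indicator of an interval, up to a null set. Its length is comparable to $\Delta$ by (i) and (ii). ∎

## Appendix B: Proof of Theorem 5

Write $d^{\rm HR}(q)-d(q)=\sum_V\delta(V)$ over the product cells $V$, where
$$\delta(V)=\frac1{12}\sum_j\Delta_j^2\int_Vfg_j^2-\min_z\int_Vf(g-z)^2 .$$
Since $g$ is Lipschitz, $|\delta(V)|\le C\varepsilon^2|V|$.

### 1) Localization

If the closure of $V$ misses $Z$, expand about its midpoint. The quadratic terms cancel, and the cubic terms are odd under reflection in the midpoint. Thus $\delta(V)=O(\varepsilon^3)|V|$, and it is $o(\varepsilon^3)|V|$ uniformly at any fixed positive distance from $Z$. Since $Z$ has zero volume, these cells contribute $o(\varepsilon^3)$ in total.

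Enlarge the compact pieces of $Z$ to relatively open pieces of hypersurfaces, of finite total area. A ball of radius $\varepsilon$ centered on $Z$ contains area at least $c\varepsilon^{n-1}$ of their union. Hence the cells meeting a compact set $E\subset Z$ number at most $C\varepsilon^{1-n}(\operatorname{area}E+o(1))$. Their total absolute contribution is at most
$$C\varepsilon^3(\operatorname{area}E+o(1)).$$

Taking $E=Z$ proves the first assertion. The same bound lets us discard a small neighborhood of $Z\setminus\Sigma$. By a continuous partition of unity, it remains to work on a compact part of one chart, in which $\Sigma$ is a graph over, say, the first $n-1$ coordinates.

### 2) Local lattice sums

Fix $N$. Group the cells of the first $n-1$ coordinates into blocks with $N$ consecutive intervals on each side. For $x$ on the graph above a block, let $s_\varepsilon(x)$ be the sum of $\delta(V)$ over the cells above that block which meet the graph, divided by $\varepsilon^3$ times the area of the graph above the block. Each column meets the graph in boundedly many cells, so $s_\varepsilon$ is bounded uniformly in $N$ and $\varepsilon$.

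Since $\|u_j\|_2\to0$ and $\ell_j$ is continuous, all but a vanishing fraction of the scalar cells have length $\varepsilon\ell_j(1+o(1))$. Each coordinate is a submersion on $\Sigma$, so the coordinate marginals of $dS$ are absolutely continuous. Therefore, outside a set of $x$ of area $o(1)$, all cells within distance $CN\varepsilon$ of $x$ have sides $\varepsilon\ell_j(x_j)(1+o(1))$.

At such an $x$, write $\phi=(\phi_j(x_j))_j$ and rescale by
$$y_j=\phi_j+\frac{x_j'-x_j}{\varepsilon\ell_j(x_j)}.$$
The cells differ by $o(1)$ from the cubes $z+[0,1]^n$, $z\in\mathbb Z^n$. The function $(g(x')-g(x))/\varepsilon$ differs from
$$b\cdot(y-\phi)+\tfrac\sigma2|a\cdot(y-\phi)|$$
by $o(1)$ uniformly, and their gradients differ by $o(1)$ in $L^2$. Hence the cell indexed by $z$ has
$$\delta(V)=\varepsilon^{n+2}f(x)\prod_j\ell_j(x_j)\,\big[\psi_x(a\cdot(\phi-z))+o(1)\big].$$
The area above the block is asymptotic to $(N\varepsilon)^{n-1}|\nu_n|^{-1}\prod_{j<n}\ell_j(x_j)$. It follows that
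$$s_\varepsilon(x)=\frac{f(x)|a_n|}{N^{n-1}}\sum_{z_1,\dots,z_{n-1}}\Psi\Big(a\cdot\phi-\sum_{j<n}a_jz_j\Big)+o(1),\tag{15}$$
where $\Psi(s)=\sum_{m\in\mathbb Z}\psi_x(s-ma_n)$ and each $z_j$ runs over $N$ consecutive integers.

The function $\Psi$ is continuous on $\mathbb R/a_n\mathbb Z$. As $N\to\infty$, its average in (15) tends to its mean over the coset through $a\cdot\phi$ of the closed subgroup generated by $a_1,\dots,a_{n-1}$. The convergence is uniform in $\phi$ and in the position of the block. Indeed, for characters this follows by summing geometric series, and trigonometric polynomials are dense.

The subgroup is the whole circle unless $x$ is resonant, in which case it is generated by $\beta$. In either case the main term of (15) tends to $f(x)\Phi(x,\phi)$. Its error has a bound that is independent of $\varepsilon$, uniformly bounded, and tends to zero for each $x$. Integrate over the graph, let $\varepsilon\to0$, and then let $N\to\infty$. This proves the theorem.

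### 3) Proof of (4)

Center the cube at the origin, which only shifts $\tau$. Put $T=U'-U$ and $W=(U+U')/2$. Then
$$G_\tau(U')-G_\tau(U)=b\cdot T+\tfrac\sigma2(a\cdot T)\,\chi(\tau),$$
where $\chi(\tau)$ is $2(a\cdot W-\tau)/|a\cdot T|$ clipped to $[-1,1]$. For large $L$,
$$\int_{-L}^L\chi=2a\cdot W,\qquad \int_{-L}^L\chi^2=2L-\tfrac23|a\cdot T|.$$
The variance is half the mean square of this difference. The integrated cross term is odd under $(U,U')\mapsto(-U,-U')$, so
$$\int_{-L}^L\operatorname{var}G_\tau(U)\,d\tau=\frac L6\Big(|b|^2+\frac{\sigma^2|a|^2}4\Big)-\frac{\sigma^2}{12}\mathbf E|a\cdot T|^3 .$$
The first term on the right equals $\int_{-L}^L\frac1{12}\mathbf E|\nabla G_\tau(U)|^2\,d\tau$. ∎

## Appendix C: Proof of Theorem 6

### 1) Perturbed companders

Consider real-valued functions $\phi_j=\xi_j/\varepsilon+\theta_j$ that take integer values at $0$ and $1$. The $\theta_j$ may depend on $\varepsilon$, but their derivatives are to be uniformly bounded and equicontinuous. Place thresholds where $\phi_j$ is an integer. The resulting family is quasi-uniform, and relative position in a cell equals $\phi_j+o(1)$ modulo one.

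Let a bar denote the average over a cell. Since $1/\Delta_j=\overline{\phi_j'}$,
$$e^{-u_j}=1+v_j+\varepsilon\ell_j\overline{\theta_j'},\qquad v_j=\ell_j\,\overline{1/\ell_j}-1 .$$
On each cell, $|v_j|\le C\operatorname{osc}\ell_j$, and $v_j/\ell_j$ has mean zero.

For a continuous function of bounded variation, the sum of squared oscillations over the cells tends to zero. Applying this to $\ell_j$ and $\rho_j\ell_j$ gives
$$\|u_j\|_2^2=o(\varepsilon),\qquad\int\rho_jv_j=o(\varepsilon).$$
With $S=\sum_j\int\rho_j\ell_j\theta_j'$, Lemma 2 and Theorem 5 now yield
$$t=\varepsilon S+o(\varepsilon),\qquad d(q)=D^{\rm HR}(R+t)-\mathcal B(\phi)\varepsilon^3+o(\varepsilon^3).\tag{16}$$

In particular, take $\phi_j=K_j\xi_j/\alpha_j$ with $K_j=\lfloor\alpha_j/\varepsilon\rfloor-1$. Then $-C\le S\le-c$, so $D(R)\le D^{\rm HR}(R)+O(\varepsilon^3)$.

### 2) Lower bound

For the family in Corollary 4, equations (2) and (3) give
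$$\frac{D(R)}{D^{\rm HR}(R)}\ge1+\frac{|t|}n+c\sum_j\|u_j\|_2^2-\frac{d^{\rm HR}(q)-d(q)}{D^{\rm HR}(R)}-\varepsilon^3 .$$
The last fraction is $O(\varepsilon)$ by Theorem 5. The upper bound just proved therefore forces $\|u_j\|_2\to0$. The second part of Theorem 5 then gives
$$D(R)\ge D^{\rm HR}(R)-B\varepsilon^3-o(\varepsilon^3).$$

### 3) Choice of phases

Fix $\eta>0$. The coordinate marginals of $dS$ are absolutely continuous, and $\Phi$ is bounded and continuous in the phases. Hence there are smooth real functions $\phi_j^*$ with $\mathcal B(\phi^*)>B-\eta$. For the same reasons, changing phases on sets of sufficiently small length changes $\mathcal B$ by at most $\eta$.

By SO4, all but an arbitrarily small area of the resonant set lies in finitely many pieces on which $k\cdot\xi$ has constant values $c_1,\dots,c_m$. For every tolerance, the real numbers $N$ for which all $Nc_i$ lie within that tolerance of integers have bounded gaps. This is the almost periodicity of $N\mapsto(Nc_i)_i$ on the torus.

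We can therefore choose $N=1/\varepsilon+O(1)$ so that
$$\mathcal B(N\xi+\phi^*)>B-2\eta .$$
Make the endpoint values integers by adding bounded multiples of fixed smooth functions supported very near the endpoints. We obtain a family of the type in Step 1, with $\mathcal B(\phi)>B-3\eta$ and $S$ bounded. Since $D(R+t)\le d(q)$ and $t=O(\varepsilon)$, equation (16) proves the assertion about the limit superior.

### 4) Adjustment of the rate

Add to $\theta_j$ a smooth step of height $\pm1$ that changes only on a short interval near $x$. Outside that interval, the phase is unchanged modulo one. The quantity $S$ changes by $\pm\rho_j(x)\ell_j(x)$, with an error that vanishes as the interval shrinks.

In the non-lattice case these numbers generate a dense subgroup of $\mathbb R$. Since $S$ is bounded, there is a fixed finite list of combinations of steps, one of which always brings $S$ into $[-2\eta,-\eta]$. Choose the steps narrow enough that $\mathcal B$ changes by at most $\eta$. Then $t<0$ for small $\varepsilon$, and (16) gives
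$$D(R)\le D^{\rm HR}(R)-(B-C\eta)\varepsilon^3+o(\varepsilon^3),$$
with $C$ independent of $\eta$. Letting $\eta\to0$ proves (6).

For fixed rate with all $\alpha_j/\varepsilon$ integers, use the steps instead to make $\theta_j(1)=\theta_j(0)$. Then $K_j=\alpha_j/\varepsilon$ and $t=0$ exactly. ∎

## Appendix D: Proof of Theorem 7

We work in companded coordinates, where $f$ is $C^3$ and $g$ is $C^4$.

### 1) Expansion on a cell

Let $y$ be a uniform displacement from the cell's midpoint, and put $s_j=\Delta_j^2/12$. Then $\mathbf Ey_j^2=s_j$ and $\mathbf Ey_j^4=\frac95s_j^2$. Let $F_k,G_k$ be the Taylor terms of degree $k$ of $f,g$ at the midpoint.

Up to $O(\varepsilon^5)$, the distortion per unit volume is $f\,\mathbf EG_1^2$ plus
$$f\operatorname{var}G_2+2f\,\mathbf E[G_1G_3]+2\operatorname{cov}(F_1G_1,G_2)+\mathbf E[F_2G_1^2]-\frac{(\mathbf E[F_1G_1])^2}f .$$
In this expression the coefficient of $s_j^2$ is
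$$\tfrac15fg_{jj}^2+\tfrac35fg_jg_{jjj}+\tfrac45(\partial_jf)g_jg_{jj}+\Big(\tfrac9{10}\partial_j^2f-\frac{(\partial_jf)^2}f\Big)g_j^2 .$$
The remaining terms are the sum, over ordered pairs $i\ne j$, of $s_is_j$ times
$$\tfrac12fg_{ij}^2+fg_jg_{iij}+2(\partial_if)g_jg_{ij}+\tfrac12(\partial_i^2f)g_j^2+fg_ig_j\,\partial_i\partial_j\ln f .$$
The corresponding expansion of $d^{\rm HR}$ is $f\,\mathbf EG_1^2+\frac12\sum_{i,j}s_is_j\,\partial_i^2(fg_j^2)$. Subtracting and summing over the cells gives, for every quasi-uniform family,
$$d(q)-d^{\rm HR}(q)=\frac1{144}\sum_{i,j}\int c_{ij}\Delta_i^2\Delta_j^2+O(\varepsilon^5).\tag{17}$$
This is $O(\varepsilon^4)$. If all $\|u_j\|_2\to0$, it is $Q\varepsilon^4+o(\varepsilon^4)$.

Similarly,
$$\int_Vf\ln(f/\bar f)=\frac1{2\bar f}\int_V(f-\bar f)^2+O(\varepsilon^3)|V|,$$
and the same holds for the marginals. For entropy coding with all $\|u_j\|_2\to0$, we obtain
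$$\zeta=\frac{I}{24}\,\varepsilon^2+o(\varepsilon^2).\tag{18}$$

### 2) Fixed rate

An optimal family is quasi-uniform, and $\|u_j\|_2\to0$ as in Appendix C. Hölder's inequality gives $d^{\rm HR}(q)\ge\sum_jA_j/(12K_j^2)$. With (17), this proves the lower bound in (7).

The minimum in (7) is asymptotic to $D^{\rm HR}(R)$. By (2), a minimizing vector satisfies $K_j\sim\alpha_j/\varepsilon$. Uniform cells in companded coordinates give equality in Hölder's inequality, so (17) gives the upper bound.

### 3) Entropy coding

In the Hilbert space $\bigoplus_jL^2(f_j\,dx)$, let $e_j$ be $1/f_j$ in component $j$ and zero elsewhere. Let $\mathbf 1$ be one in every component. Then
$$\langle v,e_j\rangle=\int v_j,\qquad\langle e_j,\mathbf 1\rangle=\alpha_j,\qquad\|\mathbf 1\|^2=n .$$
Thus $M$ is the Gram matrix of the projections of the $e_j$ onto $\mathbf 1^\perp$. Since some $f_j$ is nonconstant, the vectors $e_1,\dots,e_n,\mathbf 1$ are linearly independent. Hence $M$ is positive definite, and
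$$\min\{\|v\|^2:\ \langle v,\mathbf 1\rangle=0,\ \langle v,e_j\rangle=y_j\text{ for all }j\}=y^{\mathsf T}M^{-1}y.\tag{19}$$

*Upper bound.* Choose $K$ attaining $P(\alpha/\varepsilon)$. The vector $y=\alpha/\varepsilon-K$ is bounded. Let $v^*$ attain (19). In the span of $e_1,\dots,e_n,\mathbf 1$, choose $v^0$ orthogonal to all $e_j$ with $\langle v^0,\mathbf 1\rangle=1$.

For $|s|\le1$, put $v=v^*+sv^0$ and place thresholds at the integer values of
$$\phi_j(x)=\frac x\varepsilon-\int_0^xv_j .$$
Then $\phi_j(\alpha_j)=K_j$, and $u_j=\varepsilon v_j+O(\varepsilon^2)$ uniformly. Lemma 2 gives $t=-\varepsilon s+O(\varepsilon^2)$. The rate is continuous in $s$, so $t=0$ for some $s=O(\varepsilon)$. For that choice, (2), (17) and (18) give the right side of (8).

*Lower bound.* Take the family in Corollary 4. Combining (2), (3) and (17) with the upper bound gives
$$t=O(\varepsilon^2),\qquad\|u_j\|_2=O(\varepsilon).$$
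Each $u_j$ is constant on cells of length at least $c\varepsilon$, so $\|u_j\|_\infty=O(\sqrt\varepsilon)$. With $v=u/\varepsilon$, the same equations and (18) now yield
$$D(R)\ge D^{\rm HR}(R)+\Big[Q+\frac{\kappa^2I}{144}+\frac{\kappa^2}6\|v\|^2\Big]\varepsilon^4-o(\varepsilon^4).$$

Finally, $\langle v,\mathbf 1\rangle=(\zeta-t)/\varepsilon=O(\varepsilon)$. The identity $\varepsilon K_j=\int_0^{\alpha_j}e^{-u_j}$ gives
$$\langle v,e_j\rangle=\alpha_j/\varepsilon-K_j+O(\varepsilon).$$
Since $v$ is bounded in norm, (19) implies $\|v\|^2\ge P(\alpha/\varepsilon)-o(1)$. This proves (8). ∎
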